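# A Short Proof of Global Convergence of a Smoothing Method for Second-order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi and Chen proved that, when the constraint matrix has full row rank, their smoothing method for second-order cone programming is well defined and every accumulation point of its iterates is a solution. We give a short, self-contained proof of this theorem, for any product of second-order cones and any starting point. Two scalar rescalings reduce the nonsingularity of the Newton system to the Cauchy–Schwarz inequality. One first-order expansion then yields both termination of the line search and convergence.

**Keywords:** second-order cone programming, smoothing method, Newton direction, global convergence.

## 1. Introduction

A second-order cone program (SOCP) and its dual have the form

$$(P)\quad \min\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$

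The data are $A\in R^{m\times N}$, $b\in R^m$ and $c\in R^N$. The cone $K=K_1\times\cdots\times K_n\subset R^N$ has the factors

$$K_i=\{(x_0,\bar x)\in R\times R^{N_i-1}: x_0\ge\|\bar x\|\}.$$

For feasible $x$ and $(y,s)$ we have $c^Tx-b^Ty=x^Ts\ge0$. Hence a feasible pair with $x^Ts=0$ solves both problems.

Smoothing methods apply Newton's method to a smooth approximation of these optimality conditions. Burke and Xu [2] analyzed such a method for linear complementarity problems, keeping the iterates in a neighborhood of a smoothing path. Engelke and Kanzow [5] treated the smoothing parameter as a variable in linear programming. Chi and Chen [3] gave a method of this kind for the SOCP, using the Chen-Harker-Kanzow-Smale (CHKS) function. Their main result [3, Theorem 3.2] states that, if $A$ has full row rank, every accumulation point of the iterates is a solution.

Their proof has two parts. The first is the smoothness of the system and the nonsingularity of its Jacobian, for which they refer to the results and arguments of Fukushima, Luo and Tseng [6]. The second studies rejected step lengths tending to zero, and takes a limit in a difference quotient whose base point, direction and step all vary. A recent alternative to the first part is due to Dai, Diao, Liu and Zhang [4, Theorem 4 and Proposition 2], who prove polynomial complexity for a different smoothing method on symmetric cones. They obtain the Newton direction from a proximal problem, the implicit function theorem and the positive definite Hessian of the logarithmic barrier.

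We prove the theorem of Chi and Chen with both parts simplified:

(i) Nonsingularity follows from an identity $\xi+\eta=(0,u)\circ(\xi-\eta)$ with $\|u\|<1$. We need no Jacobian formula, eigenvectors, matrix inequalities or barrier function.

(ii) Convergence follows by testing one fixed step length at the accumulation point. The expansion that makes the line search finite also supplies this step, so there is no second estimate and no analysis of rejected steps.

(iii) The proof covers all $n$ directly. It does not use the strict feasibility assumed throughout [3]. As in [3], the existence of an accumulation point is not asserted.

Several ingredients are known. The closed form of the square root and the existence of the Newton direction are in [6]. Using $\Delta x^T\Delta s=0$ to prove nonsingularity is standard in interior point theory [1], and passing to the sum and difference of two vectors is Minty's device [7]. Bounding progress from below near a non-solution is the principle of Polak's algorithm models [8], and Qi, Sun and Zhou [9] use it for smoothing methods. Our contribution is the rescaling argument in (i), which we have not seen elsewhere, and the short complete proof built on it.

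Section 2 states the algorithm and shows that it is well defined. Section 3 proves convergence. Norms are Euclidean, a prime denotes the Jacobian, and $x^{(i)}$ is the block of $x$ belonging to $K_i$. When $N_i=1$, the vector $\bar x$ is empty and has norm zero.

## 2. Preliminaries and Algorithm

On a single block, put

$$x\circ s=(x^Ts,\ x_0\bar s+s_0\bar x),\qquad x^2=x\circ x,\qquad e=(1,0).$$

This product is bilinear and commutative, with unit $e$, and all squares lie in the cone. For $a$ in the cone, $\sqrt a$ denotes the unique element of the cone whose square is $a$ [1, 6]. On $R^N$ these operations act block by block. The CHKS function is

$$\phi(x,s,\mu)=x+s-\sqrt{(x-s)^2+4\mu^2e}.$$

Write $z=(x,y,s)$ and $p=(z,\mu)$, and define

$$\Phi(p)=\begin{pmatrix}Ax-b\\ A^Ty+s-c\\ \phi(x,s,\mu)\end{pmatrix},\qquad H_\sigma(p)=\begin{pmatrix}\Phi(p)\\ \sigma\mu\end{pmatrix},\qquad H=H_1 .$$

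**Algorithm 2.1** (Chi and Chen [3])

**Step 0** Fix $\sigma,\delta\in(0,1)$, any $p^0=(z^0,\mu_0)$ with $\mu_0>0$, and $\beta>0$ with $\|\Phi(p^0)\|\le\beta\mu_0$. Put $k=0$.

**Step 1** Terminate if $\Phi(z^k,0)=0$.

**Step 2** Find $(\Delta z^k,\Delta\mu_k)$ from $H'(p^k)(\Delta z^k,\Delta\mu_k)=-H_\sigma(p^k)$.

**Step 3** Take for $\lambda_k$ the largest $t\in\{1,\delta,\delta^2,\dots\}$ satisfying

$$\|\Phi(z^k+t\Delta z^k,(1-\sigma t)\mu_k)\|\le\beta(1-\sigma t)\mu_k. \tag{1}$$

**Step 4** Put $p^{k+1}=(z^{k+1},\mu_{k+1})=(z^k+\lambda_k\Delta z^k,(1-\sigma\lambda_k)\mu_k)$, increase $k$ by one, and return to Step 1.

The following lemma contains everything we need about $\phi$.

**Lemma 2.1** (i) The function $\phi$ is continuous, and it is continuously differentiable where $\mu>0$.

(ii) If $\phi(x,s,0)=0$, then $x,s\in K$ and $x^Ts=0$.

(iii) If $\mu>0$, $(h,g)\ne0$ and $\phi'(x,s,\mu)(h,g,0)=0$, then $h^Tg<0$.

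**Proof** Since $\phi$ acts blockwise and inner products add over blocks, it suffices to treat one cone. Let

$$v=x-s,\qquad w=\sqrt{v^2+4\mu^2e},\qquad r=\|v\|^2+4\mu^2 .$$

The equation $w^2=v^2+4\mu^2e$ says that $\|w\|^2=r$ and $w_0\bar w=v_0\bar v$. Thus the numbers $w_0^2\ge\|\bar w\|^2$ have sum $r$ and product $v_0^2\|\bar v\|^2$, and so

$$w_0^2=\tfrac12\Big(r+\sqrt{r^2-4v_0^2\|\bar v\|^2}\Big)\ \ge\ \max\{v_0^2,\|\bar v\|^2\}+2\mu^2 . \tag{2}$$

The inequality holds because the radicand is at least $(v_0^2-\|\bar v\|^2)^2+16\mu^4$. Put $u=\bar v/w_0$, or $u=0$ in the case $w_0=0$, where $v=w=0$. Then $\bar v=w_0u$ and $\bar w=v_0u$, which gives

$$w\pm v=(w_0\pm v_0)\,(1,\pm u). \tag{3}$$

By (2), $w_0\pm v_0\ge0$ and $\|u\|\le1$, and these inequalities are strict when $\mu>0$.

(i) Formula (2) and $\bar w=v_0\bar v/w_0$ show that $w$ is continuous at each $(v,\mu)\neq0$. Continuity at the origin follows from $\|w\|^2=r$. For $\mu>0$, both $w_0$ and the radicand in (2) are positive, so $w$ is smooth.

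(ii) Here $w=x+s$. By (3), $2x=w+v$ and $2s=w-v$ lie in $K$. Also $4x^Ts=\|w\|^2-\|v\|^2=0$.

(iii) Along $(h,g,0)$ the derivative of $v$ is $h-g$. The derivative of $w=x+s-\phi$ is $h+g$, by hypothesis. Differentiating $w^2=v^2+4\mu^2e$ gives $w\circ(h+g)=v\circ(h-g)$, that is,

$$(w-v)\circ h+(w+v)\circ g=0 .$$

Set $\xi=(w_0-v_0)h$ and $\eta=(w_0+v_0)g$. By (3), the last equation becomes

$$\xi+\eta=(0,u)\circ(\xi-\eta). \tag{4}$$

Since $(\xi,\eta)\neq0$, (4) forces $\xi-\eta\ne0$. For any $q$, the Cauchy–Schwarz inequality gives

$$\|(0,u)\circ q\|^2=(u^T\bar q)^2+q_0^2\|u\|^2\le\|u\|^2\|q\|^2 .$$

As $\|u\|<1$, we obtain $\|\xi+\eta\|<\|\xi-\eta\|$, which means $\xi^T\eta<0$. Both scale factors are positive, so $h^Tg<0$. ∎

**Theorem 2.2** Let $A$ have full row rank. Then $H'(p)$ is nonsingular whenever $\mu>0$, Algorithm 2.1 is well defined, and every iterate satisfies $\mu_k>0$ and $\|\Phi(p^k)\|\le\beta\mu_k$.

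**Proof** Let $\mu>0$, and let $(h,\zeta,g,\tau)$ be in the kernel of the square matrix $H'(p)$. Then

$$\tau=0,\qquad Ah=0,\qquad g=-A^T\zeta,\qquad \phi'(x,s,\mu)(h,g,0)=0.$$

Hence $h^Tg=0$, and Lemma 2.1 (iii) gives $h=g=0$. The rank assumption gives $\zeta=0$. So $H'(p)$ is nonsingular, and the direction

$$d(p)=-H'(p)^{-1}H_\sigma(p)$$

is defined and continuous on $\{\mu>0\}$. Its last component is $-\sigma\mu$, and $\Phi'(p)d(p)=-\Phi(p)$.

Define the continuous function

$$\psi(p)=\|\Phi(p)\|-\beta\mu .$$

The test (1) is exactly $\psi(p^k+td(p^k))\le0$. At a fixed $p$ with $\mu>0$ we have $\Phi(p+td(p))=(1-t)\Phi(p)+o(t)$ as $t\downarrow0$. Therefore

$$\psi(p+td(p))=(1-t)\psi(p)-t(1-\sigma)\beta\mu+o(t).$$

Since $\sigma<1$, it follows that

$$\mu>0,\ \ \psi(p)\le0\quad\Longrightarrow\quad \psi(p+td(p))<0\ \text{ for all sufficiently small } t>0. \tag{5}$$

The conditions on the left hold at $p^0$. Whenever they hold at $p^k$, (5) shows that $\lambda_k$ exists, and Steps 3 and 4 pass them on to $p^{k+1}$. ∎

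## 3. Convergence Analysis

If the algorithm terminates, its last point solves $(P)$ and $(D)$ by Lemma 2.1 (ii). We therefore consider an infinite sequence of iterates. The next two statements are Theorems 3.1 and 3.2 of [3].

**Theorem 3.1** Let $A$ have full row rank. If $\{z^k\}$ has an accumulation point, then $\mu_k\to0$.

**Proof** The numbers $\mu_k$ decrease to some $\mu^*\ge0$. Along a subsequence, $p^k\to p^*=(z^*,\mu^*)$, and $\psi(p^*)\le0$ by continuity.

Suppose that $\mu^*>0$. By (5), we can fix one power $t=\delta^l$ with $\psi(p^*+td(p^*))<0$. The map $p\mapsto\psi(p+td(p))$ is continuous at $p^*$, so this same $t$ passes the test (1) at all late terms of the subsequence. For those terms $\lambda_k\ge t$, and hence

$$\mu_{k+1}\le(1-\sigma t)\mu_k .$$

In the limit, $\mu^*\le(1-\sigma t)\mu^*$, which is impossible. ∎

**Theorem 3.2** Let $A$ have full row rank, and let $p^*=(z^*,\mu^*)$ be an accumulation point of the sequence generated by Algorithm 2.1. Then $H(p^*)=0$, and $z^*=(x^*,y^*,s^*)$ solves $(P)$ and $(D)$.

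**Proof** Theorem 3.1 gives $\mu^*=0$. By Theorem 2.2 and continuity, $\|\Phi(p^*)\|\le\beta\mu^*=0$. Thus $H(p^*)=0$. By Lemma 2.1 (ii), $x^*$ and $(y^*,s^*)$ are feasible with $(x^*)^Ts^*=0$, so they are optimal. ∎

## 4. References

[1] Alizadeh F. and Goldfarb D. Second-order cone programming. Math. Program. 2003; 95: 3-51.

[2] Burke J. V. and Xu S. The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. 1998; 23: 719-734.

[3] Chi X. and Chen W. A smoothing method with a smoothing variable for second-order cone programming. Journal of Information and Computing Science 2008; 3(2): 139-145.

[4] Dai Y.-H., Diao R., Liu X.-W. and Zhang R.-J. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[5] Engelke S. and Kanzow C. Improved smoothing-type methods for the solution of linear programs. Numer. Math. 2002; 90: 487-507.

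[6] Fukushima M., Luo Z. Q. and Tseng P. Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. 2001; 12: 436-460.

[7] Minty G. J. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 1962; 29: 341-346.

[8] Polak E. Computational Methods in Optimization: A Unified Approach. Academic Press, 1971.

[9] Qi L., Sun D. and Zhou G. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. 2000; 87: 1-35.
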